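# Sharp mollifier conditions for stationary-increment harmonizable stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang and Spodarev showed that convolution with a mollifier $v$ turns a stationary-increment harmonizable $\alpha$-stable process into a stationary harmonizable process, provided that the Fourier transform $w$ of $v$ vanishes at the origin and has three integrable derivatives. We give sharp versions of this theorem. The convolution converges absolutely for every process of the class if and only if $\int(1+|t|)|v(t)|dt<\infty$. If it is computed over growing observation windows, no smoothness is needed: it converges in probability to a stationary limit for every process if and only if $|w(x)|\le C\min(1,|x|)$. For $\alpha<1$ this convergence is always almost sure. For $\alpha\ge1$ we find the optimal modulus of continuity of $w$, and the optimal integrability condition on the spectral density, for almost sure convergence. Both involve iterated logarithms. For harmonizable fractional stable motions with $\alpha>1$, almost sure convergence holds exactly when the limiting control measure is finite.

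*Keywords:* almost sure convergence, fractional stable motion, harmonizable process, LePage series, mollifier, non-ergodic process, variational inequality

## 1. Introduction

A symmetric $\alpha$-stable ($S\alpha S$) process is called *harmonizable* if it is a Fourier integral with respect to an independently scattered $S\alpha S$ random measure. We study the processes

$$X(t)=\operatorname{Re}\int_{\mathbb R}(e^{itx}-1)\Psi(x)\,M_\alpha(dx),\qquad t\in\mathbb R,\tag{1}$$

where $\alpha\in(0,2)$ and $M_\alpha$ is complex isotropic with Lebesgue control measure, see [2, 19]. They have stationary increments. The choice $\Psi(x)=|x|^{-H-1/\alpha}$, $H\in(0,1)$, gives the real harmonizable fractional stable motion (HFSM), one of the two classical stable extensions of fractional Brownian motion.

Harmonizable stable processes are not ergodic [3], and inference from one path begins by filtering it. Ayache [1] used wavelet-type integrals to extract independent stable variables from an HFSM. Hoang and Spodarev [7, Theorem 1] treated the whole class (1). They proved that convolution with $v=\mathcal F^{-1}w$ gives a stationary harmonizable process with control measure $|w\Psi|^\alpha dx$ if $w\in L^1\cap L^2$ is even, is $O(|x|)$ at the origin and has three integrable derivatives (see Remark 1). The periodogram method of [8] can then be applied.

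Their proof rests on the integrability criteria for stable paths in [18], see also [4]. These concern absolutely convergent integrals, which excludes even the ideal band-pass filter. Almost sure limits of windowed integrals were studied for ergodic averages, the ergodic Hilbert transform and related kernels by Gaposhkin [6], Houdré [9], and Houdré and Lacey [10]. We know of no sharp result for general $w$ in the stable case.

In this paper we determine how far the hypotheses of [7, Theorem 1] can be relaxed. The characterizations of absolute convergence and of convergence in probability follow from soft arguments. The main contribution concerns almost sure convergence over growing windows.

- For $\alpha<1$, the bound $|w(x)|\le C\min(1,|x|)$ is all that is needed.
- For $\alpha\ge1$, three derivatives can be replaced by the modulus of continuity $(\log\log\frac1\delta)^{-(1-1/\alpha)}$, or $(\log\log\log\frac1\delta)^{-1}$ if $\alpha=1$. No weaker modulus suffices.
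- Under an explicit and optimal integrability condition on $\Psi$, continuity of $w$ can be dropped for every $\alpha$.

The use of conditionally Gaussian series, and the growth rates $(\log N)^{1-1/\alpha}$ and $\log\log N$ for stable maxima, go back to Marcus and Pisier [15], see also Talagrand [20]. We combine their technique with variational inequalities from harmonic analysis [12, 14].

Section 2 fixes the notation and poses the problem. Section 3 states the theorems, whose proofs are in the appendices. Section 4 gives a statistical application, and Section 5 concludes.

## 2. Preliminaries

We write $|E|$ for the Lebesgue measure of a set $E$. The Fourier transform $\mathcal Fv(x)=\int e^{itx}v(t)dt$ is extended to $L^2(\mathbb R)$ as usual. The positive constants $c,C$ may change from line to line. Put

$$\rho(x)=\min(1,|x|),\qquad g=(\rho|\Psi|)^\alpha,\qquad \mu(dx)=g(x)dx .$$

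A real function $\Psi$ is *admissible* if $g\in L^1(\mathbb R)$. This is the class considered in [7]. We always take a measurable version of $X$.

For complex $f\in L^\alpha(\mu)$ let $I(f)=\operatorname{Re}\int f\rho\Psi\,dM_\alpha$, so that $X(t)=I((e^{it\cdot}-1)/\rho)$. The map $I$ is real-linear, and

$$\mathbb Ee^{iI(f)}=\exp\Big\{-\lambda_\alpha\int|f|^\alpha d\mu\Big\},\qquad\lambda_\alpha=\frac1{2\pi}\int_0^{2\pi}|\cos y|^\alpha dy.\tag{2}$$

Thus $I(f_n)$ converges in probability if and only if $f_n$ converges in $L^\alpha(\mu)$. Functions with disjoint supports have independent integrals. The families $\{I(e^{is\cdot}f)\}_f$ and $\{I(f)\}_f$ have the same law.

### 2.1. LePage series

Let $\Gamma_k$ be the arrival times of a unit rate Poisson process and $\gamma_k=\Gamma_k^{-1/\alpha}$. Let $Z_k$ be i.i.d. with law $\mu/\mu(\mathbb R)$, and let $G_k=G_k^{(1)}+iG_k^{(2)}$ have i.i.d. standard normal components. The three sequences are independent. Then

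$$\{I(f)\}_f\overset d=\Big\{c_\alpha\,\mu(\mathbb R)^{1/\alpha}\sum_{k\ge1}\gamma_k\operatorname{Re}\big(G_kf(Z_k)\big)\Big\}_f,\tag{3}$$

where $c_\alpha>0$ and each series converges almost surely, see [15] and [19, Chapter 6]. We write $\mathbb E_G$ for expectation over $(G_k)$ alone.

The variable $A=\sup_kk^{1/\alpha}\gamma_k$ is finite almost surely. Since $\sum_k\min(1,k^{-2/\alpha}y^2)\le C|y|^\alpha$, it follows that

$$\sum_k\gamma_k^2|f(Z_k)|^2<\infty\quad\text{a.s. for every } f\in L^\alpha(\mu).\tag{4}$$

Define $\Lambda(u)=1$ for $u\le1$ and

$$\Lambda(u)=1+\int_1^uy^{-1/\alpha}dy,\qquad u\ge1.$$

This function is bounded if $\alpha<1$, equals $1+\log u$ if $\alpha=1$, and is of order $u^{1-1/\alpha}$ if $\alpha>1$. The ratio $\Lambda(u)/u$ is non-increasing, and $u^{1-1/\alpha}\le\Lambda(u)\le u$ for $u\ge1$. Moreover, $\frac12\Lambda(n)\le\sum_{k\le n}k^{-1/\alpha}\le\Lambda(n)$. For $\alpha\ge1$, the strong law of large numbers and summation by parts give

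$$\frac{\sum_{k\le n}\gamma_k|G_k|}{\sum_{k\le n}k^{-1/\alpha}}\to\mathbb E|G_1|\quad\text{a.s.},\tag{5}$$

and likewise with $G_k^{(1)}$ in place of $G_k$.

### 2.2. Problem setting

Let $v$ be a real function in $L^1(\mathbb R)$ or $L^2(\mathbb R)$, not necessarily even, and let $w=\mathcal Fv$. If $w\Psi\in L^\alpha(\mathbb R)$, then

$$\tilde X(s)=\operatorname{Re}\int_{\mathbb R}e^{isx}w(x)\Psi(x)M_\alpha(dx),\qquad s\in\mathbb R,$$

is a stationary real harmonizable $S\alpha S$ process with finite control measure $|w\Psi|^\alpha dx$. The problem is to obtain $\tilde X$ from the path of $X$.

Fix a real even window $K\in C_c^\infty(\mathbb R)$ with $K(0)=1$, and set

$$\tilde X_T(s)=\int_{\mathbb R}X(t)\,v(t-s)\,K\Big(\frac{t-s}T\Big)dt,\qquad T\ge1.$$

This integral exists by Theorem 1 below and uses only a bounded piece of the path. Whenever $\int X(t)v(t-s)dt$ converges absolutely, it equals $\lim_{T\to\infty}\tilde X_T(s)$. Hence this limit extends the mollified process of [7].

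## 3. Mollifier

### 3.1. Absolute convergence

**Theorem 1.** *Let $\alpha\in(0,2)$ and let $v$ be real and measurable. Then $\int|X(t)v(t)|dt<\infty$ a.s. for every admissible $\Psi$ if and only if*

$$\int_{\mathbb R}(1+|t|)\,|v(t)|\,dt<\infty.\tag{6}$$

*In this case, for every $s\in\mathbb R$,*

$$\int_{\mathbb R}X(t)v(t-s)dt=I\big((e^{is\cdot}w-w(0))/\rho\big)\quad\text{a.s.},\tag{7}$$

*which equals $\tilde X(s)$ if $w(0)=0$.*

**Remark 1.** The smoothness hypothesis in [7] is printed as $w\in W^{1,3}(\mathbb R)$. It is used there in the sense of three integrable derivatives, which gives $v(t)=o(|t|^{-3})$ and hence (6). One derivative in $L^3$ would not suffice for absolute convergence. Indeed, (6) forces $w\in C^1$, so it fails for $w(x)=|x|e^{-x^2}$.

### 3.2. Convergence over growing windows

We measure the size of $\Psi$ and the continuity of $w$ by

$$\tau_g(u)=\int_{\{g>\exp(e^u)\}}g(x)dx,\qquad\omega_w(\delta)=\sup_{x\ne0}\ \sup_{|y|\le\delta\rho(x)}\frac{|w(x+y)-w(x)|}{\rho(x)},\quad 0<\delta\le1.$$

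Thus $\omega_w$ is the usual modulus of continuity, rescaled near the origin. For Lipschitz $w$ it is $O(\delta)$.

**Theorem 2.** *Let $\alpha\in(0,2)$ and let $v\in L^2(\mathbb R)$ be real.*

*(i) The condition*

$$|w(x)|\le C\min(1,|x|)\quad\text{for a.e. }x\tag{8}$$

*holds if and only if, for every admissible $\Psi$, the variables $\tilde X_T(s)$, $s\in\mathbb R$, converge in probability to a stationary process. The limit is then $\tilde X$.*

*(ii) Assume (8). Then $\tilde X_T(s)\to\tilde X(s)$ almost surely for every $s$, provided that $\alpha<1$, or*

$$\int_1^\infty\Big(\frac{\tau_g(u)}u\Big)^{1/\alpha}du<\infty,\tag{9}$$

*or*

$$\omega_w(\delta)=O\big(1/\Lambda(\log\log\tfrac1\delta)\big),\qquad\delta\to0.\tag{10}$$

**Remark 2.** Condition (9) does not involve $w$, and (10) does not involve $\Psi$. For $\alpha=1$, condition (9) means $\int g\log^+\log^+\log^+g<\infty$. For $\alpha>1$ it follows from $\int g\,(\log^+\log^+g)^\beta<\infty$ with some $\beta>\alpha-1$. In particular, every HFSM satisfies (9).

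Neither condition can be weakened, and the transition at $\alpha=1$ is not caused by our choice of window.

**Theorem 3.** *Let $\alpha\in[1,2)$. All functions $w$ below are real, even, bounded and supported in $\{1\le|x|\le2\}$, so they satisfy (8).*

*(i) Let $\omega$ be continuous, increasing and concave on $[0,1]$, with $\omega(0)=0$ and*
$$\limsup_{\delta\to0}\omega(\delta)\Lambda(\log\log\tfrac1\delta)=\infty.$$
*There exist $w$ with $\omega_w\le\omega$ and an even admissible $\Psi$ such that*

$$\limsup_{T\to\infty}|\tilde X_T(s)|=\infty\quad\text{a.s. for every }s.\tag{11}$$

*(ii) Let $g_0\ge0$ be any integrable function that violates (9). There exist a continuous $w$ and an even $\Psi$ such that $|\{g>y\}|=|\{g_0>y\}|$ for all $y>0$ and (11) holds.*

*(iii) There exists $w$ for which no sequence of compactly supported finite signed measures $\nu_n$ satisfies $\int X\,d\nu_n\to\tilde X(0)$ a.s. for every admissible $\Psi$.*

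### 3.3. Real harmonizable fractional stable motions

For an HFSM even (8) can be relaxed. Let $\Delta_j=\{2^j\le|x|<2^{j+1}\}$ for $j\in\mathbb Z$.

**Theorem 4.** *Let $\Psi(x)=|x|^{-H-1/\alpha}$ with $H\in(0,1)$, and let $v\in L^2(\mathbb R)$ be real.*

*(i) Let $\alpha\in(1,2)$. If $\int|w(x)|^\alpha|x|^{-\alpha H-1}dx<\infty$, then $\tilde X_T(s)\to\tilde X(s)$ a.s. for every $s$. Otherwise $\tilde X_T$ has no stationary limit, even in probability.*

*(ii) For any $\alpha\in(0,2)$, the almost sure convergence holds if, for some $q>1$ with $q\ge\alpha$,*

$$\sum_{j\in\mathbb Z}b_j^\alpha<\infty,\qquad\text{where }\ b_j=2^{-jH}\Big(2^{-j}\int_{\Delta_j}|w|^q\Big)^{1/q}.$$

## 4. Statistical inference

The estimators in [7] assume that $\Psi$ is even and continuous, and they recover it up to a constant factor. Ideal band-pass filters give a short way to remove these restrictions. The idea of obtaining independent variables from disjoint frequency bands is taken from Ayache [1]. For stationary processes with known $\alpha$, consistent spectral density estimates go back to Masry and Cambanis [16].

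Fix $0<a<b$ and split $[a,b]$ into $N$ equal intervals $Q_{N,j}$. Let $Y_{N,j}=\lim_T\tilde X_T(0)$ for the choice $w(x)=\mathbf 1\{|x|\in Q_{N,j}\}$, and put

$$S_N(u)=\sum_{j=1}^N\big(1-\cos(uY_{N,j})\big).$$

**Corollary 1.** *Let $\alpha\in(0,2)$ and let $\Psi$ be admissible with $m=\int_{a\le|x|\le b}|\Psi|^\alpha dx>0$. The limits $Y_{N,j}$ exist almost surely, and as $N\to\infty$,*

$$\log_2\frac{S_N(2\sqrt N)}{S_N(\sqrt N)}\to\alpha,\qquad\frac{S_N(\sqrt N)}{\lambda_\alpha N^{\alpha/2}}\to m\qquad\text{a.s.}$$

*Proof.* We use the notation of Appendix B. For these $w$, the total variation of $T\mapsto w_T(x)$ is at most $4\|\varphi\|_1$ for every $x$. Together with Lemma 3(i) for $|x|<a/4$, this shows that $V$ is bounded. So the limits exist by Lemma 2(i).

For fixed $N$ the $Y_{N,j}$ are independent. By (2),

$$\mathbb ES_N(u)=\sum_j\big(1-e^{-\lambda_\alpha u^\alpha m_{N,j}}\big)\le\lambda_\alpha u^\alpha m,\qquad m_{N,j}=\int_{|x|\in Q_{N,j}}|\Psi|^\alpha dx.$$

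Let $u=\sqrt N$ or $2\sqrt N$. Replacing $|\Psi|^\alpha$ by $\min(|\Psi|^\alpha,R)$ decreases the sum and makes all exponents $O(N^{\alpha/2-1})$. Letting $N\to\infty$ and then $R\to\infty$ gives $\mathbb ES_N(u)\sim\lambda_\alpha u^\alpha m$. The summands lie in $[0,2]$, so for $\varepsilon\in(0,1)$ Chernoff's inequality gives

$$\mathbb P\big(|S_N(u)/\mathbb ES_N(u)-1|>\varepsilon\big)\le2\exp(-c\varepsilon^2N^{\alpha/2}).$$

The Borel–Cantelli lemma completes the proof. ∎

Consequently, one path determines $\alpha$ and $|\Psi(x)|^\alpha+|\Psi(-x)|^\alpha$ almost everywhere, and hence the law of $X$.

## 5. Conclusion

The conclusion of the mollifier theorem of [7] needs only the size condition (8) once the convolution is computed over growing windows. Regularity matters only for almost sure convergence with $\alpha\ge1$. There, (10) is optimal among conditions on the modulus of continuity of $w$, and (9) is optimal among conditions on the distribution function of $g$. Our convergence statements hold at each fixed $s$, hence simultaneously on any sampling grid. We have not addressed uniformity in $s$, or an exact analogue of Theorem 4(i) for $\alpha\le1$.

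## Appendix A. Proof of Theorem 1

Assume (6). The joint law of $I$ and the path integrals of a measurable version of $X$ is determined by the finite-dimensional distributions of $I$. We may therefore take $I$ to be the series (3). Let $X_n(t)$ be the $n$-th partial sum for $X(t)$. Since $|e^{itx}-1|\le(2+|t|)\rho(x)$,

$$\mathbb E_G\int|X(t)-X_n(t)|\,|v(t-s)|dt\le C\Big(\sum_{k>n}\gamma_k^2\Big)^{1/2}\int(2+|t|)|v(t-s)|dt.$$

The case $n=0$ gives integrability. Letting $n\to\infty$ justifies termwise integration, which gives (7). If $w(0)=0$, then $|w|\le C\rho$, so $w\Psi\in L^\alpha(\mathbb R)$. The same argument applies with a compactly supported finite signed measure in place of $v(t)dt$.

For the converse we use the following consequence of [18, Theorem 3.3], obtained for $\alpha>1$ by Minkowski's inequality. If a measurable $S\alpha S$ process with real kernel $h_t$ and control measure $m$ has paths in $L^1(\nu)$, then $\int(\int|h_t|\,\nu(dt))^\alpha dm<\infty$.

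By (2), $X$ has the real kernel $\operatorname{Re}(e^{i\theta}(e^{itx}-1))\Psi(x)$ on $\mathbb R\times[0,2\pi)$, with control measure $dx\,d\theta/2\pi$. Since $|z|\le|\operatorname{Re}(e^{i\theta}z)|+|\operatorname{Re}(ie^{i\theta}z)|$, the function $D(x)=\int|e^{itx}-1||v(t)|dt$ satisfies $\int(D/\rho)^\alpha g<\infty$. This holds for every non-negative $g\in L^1$, so $D\le C\rho$ almost everywhere.

Fatou's lemma along a suitable sequence $x\to0$ gives $\int|t||v(t)|dt\le C$. For $t\ne0$ we have $R^{-1}\int_0^R|e^{itx}-1|dx\to4/\pi$ as $R\to\infty$. A second application of Fatou's lemma gives $\int|v|\le C$. ∎

## Appendix B. Variation estimates

Let $v\in L^2(\mathbb R)$ and $\varphi=\mathcal F^{-1}K$. Then $\varphi$ is a real even Schwartz function with integral one. For a Schwartz function $\psi$ write $\psi_T(x)=T\psi(Tx)$. Put

$$w_T=\varphi_T*w,\qquad F_T=\frac{w_T-w_T(0)}\rho,\qquad F=\frac w\rho .$$

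The Fourier transform of $vK(\cdot/T)$ is $w_T$, and $w_T(0)$ is real. Hence (7) gives

$$\tilde X_T(s)=I(e^{is\cdot}F_T)+w_T(0)X(s)\quad\text{a.s.}\tag{12}$$

We have $w_T\to w$ almost everywhere. By dominated convergence, $T\mapsto\tilde X_T(s)$ is almost surely continuous. Therefore, *if $w_T(0)\to0$, it suffices to prove almost sure convergence or unboundedness for $I(F_T)$ along rational $T$*. From now on, suprema and limits of such variables are taken over rational $T$, and we use (3) freely.

For a function $u$ on a subset of $[1,\infty]$, define

$$\|u\|_V=\sup|u|+\sup_{T_0<\dots<T_n}\Big(\sum_{j=1}^n|u(T_j)-u(T_{j-1})|^3\Big)^{1/3}.$$

Let $V(x)=\|T\mapsto F_T(x)\|_V$.

**Lemma 1.** *Let $u_k$ be complex functions on a countable subset of $[1,\infty]$. Assume $\sum_k\|u_k\|_\infty^2\le\sigma^2$ and $\sum_k\|u_k\|_V^2\le\sigma^2\Theta^2$, where $\Theta\ge1$. Then for $p\ge1$,*

$$\Big(\mathbb E\sup_T\Big|\sum_k\operatorname{Re}(G_ku_k(T))\Big|^p\Big)^{1/p}\le C\sigma\big(\sqrt p+\sqrt{\log\Theta}\big),$$

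*with an absolute constant $C$.*

*Proof.* The canonical metric of this Gaussian process is given by $d(T,T')^2=\sum_k|u_k(T)-u_k(T')|^2$. Minkowski's inequality in $\ell^{3/2}$ gives $\sum_jd(T_j,T_{j-1})^3\le(\sigma\Theta)^3$ for increasing $T_j$. Thus an $\varepsilon$-separated set has at most $1+(\sigma\Theta/\varepsilon)^3$ points. The diameter is at most $2\sigma$. By Dudley's entropy bound [13, Chapter 11], the expected supremum is at most

$$\sigma+C\int_0^{2\sigma}\sqrt{\log\big(1+(\sigma\Theta/\varepsilon)^3\big)}\,d\varepsilon\le C\sigma\big(1+\sqrt{\log\Theta}\big).$$

All variances are at most $\sigma^2$, so Gaussian concentration [13, Chapter 3] gives the claim. ∎

**Lemma 2.** *Assume $F_T\to F$ almost everywhere. Then $I(F_T)\to I(F)$ a.s. in each of the following cases:*

*(i) $V\in L^\alpha(\mu)$;*

*(ii) $\alpha\ge1$, the $F_T$ are uniformly bounded, and $\int_1^\infty\big(\mu\{V>e^u\}/u\big)^{1/\alpha}du<\infty$.*

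*Proof.* Set $F_\infty=F$, which does not change $V$.

(i) Each term of (3) converges as $T\to\infty$. By Lemma 1, the supremum over $T\le\infty$ of the absolute sum over $k>n$ has $\mathbb E_G$-mean at most $C(\sum_{k>n}\gamma_k^2V(Z_k)^2)^{1/2}$. This tends to zero by (4).

(ii) We may assume $|F_T|\le1$. Define $\kappa_l\ge1$ by $\Lambda(\kappa_l)=2^l$, $l\ge0$. For $l\ge1$ let

$$E_l=\{\kappa_{l-1}<\log V\le\kappa_l\},\qquad p_l=\max\{\mathbb P(Z_1\in E_l),16^{-l}\},\qquad m_l=\kappa_l/p_l .$$

Since $\Lambda'(u)=u^{-1/\alpha}$, the hypothesis implies that $V<\infty$ $\mu$-a.e. and $\sum_l2^lp_l^{1/\alpha}<\infty$.

Let $U_l=\sup_{T\le\infty}|I(F_T\mathbf 1_{E_l})|$. Bound the terms $k\le m_l$ of (3) by their absolute values. To the other terms apply Lemma 1 with $\sigma^2=\sum_{k>m_l}\gamma_k^2\mathbf 1_{E_l}(Z_k)$ and $\Theta=e^{\kappa_l}$. With Jensen's inequality we get

$$\mathbb E[U_l\mid(\gamma_k)]\le CA\Big(p_l\Lambda(m_l)+\big(p_lm_l^{1-2/\alpha}\kappa_l\big)^{1/2}\Big).$$

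The second term in the bracket equals $p_l^{1/\alpha}\kappa_l^{1-1/\alpha}\le2^lp_l^{1/\alpha}$. For $\alpha>1$ the first term is at most a constant multiple of the second. For $\alpha=1$ it equals $p_l(2^l+\log(1/p_l))\le C2^lp_l$. Hence $\sum_lU_l<\infty$ almost surely.

The argument of (i) applies on $\{\log V\le\kappa_n\}$. Therefore $\limsup_T|I(F_T-F)|\le2\sum_{l>n}U_l$ for every $n$. ∎

Put $\mathcal Vu(x)=\|T\mapsto\varphi_T*u(x)\|_V$. The variational inequality for approximate identities [12, 14] and the Hardy–Littlewood maximal theorem state that

$$\|\mathcal Vu\|_q\le C_q\|u\|_q,\qquad1<q<\infty.\tag{13}$$

Let $\Delta_j^*=\Delta_{j-1}\cup\Delta_j\cup\Delta_{j+1}$.

**Lemma 3.** *(i) For $x\in\Delta_j$,*

$$\rho(x)V(x)\le\mathcal V(w\mathbf 1_{\Delta_j^*})(x)+C\int|w(y)|\min\Big(\frac1{|y|},\frac{|x|}{y^2}\Big)dy .$$

*(ii) Under (8), $|\{V>y\}|\le Ce^{-cy}$ for all large $y$.*

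*Proof.* (i) Bounding $\|\cdot\|_V$ by twice the total variation on $(0,\infty)$ and scaling gives

$$\|T\mapsto\varphi_T(y)\|_V\le C/|y|,\qquad\|T\mapsto(\varphi_T)'(y)\|_V\le C/y^2.\tag{14}$$

Now $\rho(x)F_T(x)=\int(\varphi_T(x-y)-\varphi_T(-y))w(y)dy$. The kernel has norm at most $C/|y|$ if $|y|<2^{j-1}$, and at most $C|x|/y^2$ if $|y|\ge2^{j+2}$. On $\Delta_j^*$, its first summand gives the term $\mathcal V(w\mathbf 1_{\Delta_j^*})$. Its second summand has norm at most $C/|y|$, which is comparable to $|x|/y^2$ there.

(ii) Let $u\in L^2$ with $|u|\le1$. We first recall the standard argument that $\mathcal Vu$ has bounded mean oscillation, cf. [14]. For an interval $J$ with centre $z$, let $u_1=u\mathbf 1_{3J}$ and $u_2=u-u_1$. By (14), $\mathcal Vu_2(z)$ is finite and

$$|\mathcal Vu(x)-\mathcal Vu_2(z)|\le\mathcal Vu_1(x)+C,\qquad x\in J.$$

By (13), the mean of the right side over $J$ is at most $C$.

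Consider the maximal dyadic intervals on which the mean of $\mathcal Vu$ exceeds $1$. These means are at most $2$, the intervals have total length at most $\|\mathcal Vu\|_2^2$, and $\mathcal Vu\le1$ a.e. outside them. The John–Nirenberg inequality [11] on each interval gives

$$|\{\mathcal Vu>y\}|\le C\|u\|_2^2\,e^{-cy},\qquad y\ge3.\tag{15}$$

Normalize so that $|w|\le\rho$. The functions $u_j=w\mathbf 1_{\Delta_j^*}/(4\rho(2^j))$ satisfy $|u_j|\le1$ and

$$\sum_j\|u_j\|_2^2\le C\sum_{j<0}2^j+C\|w\|_2^2<\infty.$$

By (i), $V(x)\le4\mathcal Vu_j(x)+C(1+\log^+(1/|x|))$ on $\Delta_j$. Here we use $\int|w(y)|\,|y|^{-1}dy<\infty$ for $|x|\ge1$. Summing (15) over $j$ and using $|\{\log^+(1/|x|)>y\}|=2e^{-y}$ proves the claim. ∎

## Appendix C. Proofs of Theorems 2 and 4

*Proof of Theorem 2(i).* Assume (8), and normalize so that $|w|\le\rho$ everywhere. For every Schwartz function $\psi$,

$$|\psi_T*w|\le C,\qquad|(\psi_T*w)^{(k)}(x)|\le CT^k(|x|+1/T),\quad k=0,1,2.\tag{16}$$

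Thus $|w_T(0)|\le C/T$. Also $|F_T|\le C$, by the case $k=1$ for $|x|\le1/T$ and by the bounds on $w_T$ itself otherwise. Dominated convergence gives $F_T\to F$ in $L^\alpha(\mu)$, and (12) yields convergence in probability to $\tilde X(s)$.

Conversely, suppose first that there is a stationary limit for an HFSM, and let $m(dx)=|x|^{-\alpha H-1}dx$. The kernels $e^{isx}w_T(x)-w_T(0)$ converge in $L^\alpha(m)$, and $w_T\to w$ almost everywhere. Hence $w_T(0)$ has a finite limit $z$, and the limiting kernels are $e^{isx}w(x)-z$. By stationarity their norms in $L^\alpha(m)$ do not depend on $s$. The identity

$$z(e^{isx}-1)=(e^{isx}w(x)-z)-e^{isx}(w(x)-z)$$

then shows that $|z|^\alpha|s|^{\alpha H}$ is bounded in $s$. So $z=0$ and $w\in L^\alpha(m)$.

The number $z$ does not depend on $\Psi$. Convergence for every admissible $\Psi$ therefore gives $\int|w/\rho|^\alpha g<\infty$ for every non-negative $g\in L^1$. This implies (8). ∎

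*Proof of Theorem 2(ii).* If $\alpha<1$, then $\sum_k\gamma_k|G_k|<\infty$ almost surely, and dominated convergence in (3) proves the claim. Let $\alpha\ge1$.

Under (9), Lemma 3(ii) gives for large $u$

$$\mu\{V>e^u\}\le\tau_g(u/2)+C\exp\big(e^{u/2}-ce^u\big),$$

so Lemma 2(ii) applies.

It remains to treat (10). In the next three steps, the constants $C$ do not depend on $\Psi$.

*Step 1: a pointwise bound.* Define the integer $n(x)\ge0$ by $2^{-n(x)}\le\rho(x)<2^{1-n(x)}$. For $j\ge0$ and $T\in[2^j,2^{j+1})$ put

$$R_T(x)=\begin{cases}F_T(x)-F(x),&n(x)\le j,\\ F_T(x)-w_T'(0)\operatorname{sgn}x,&n(x)>j.\end{cases}$$

We claim that, with the norm taken over $[2^j,2^{j+1})$,

$$\|T\mapsto R_T(x)\|_V\le\frac C{\Lambda\big(\log(1+|j-n(x)|)\big)}.\tag{17}$$

It suffices to bound $|R_T|+|T\partial_TR_T|$. Note that $T\partial_Tw_T=\dot\varphi_T*w$, where $\dot\varphi=(x\varphi)'$ has integral zero. Let $r=T\rho(x)$.

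If $n(x)\le j$, then $r\ge2^{j-n(x)}\ge1$. The quotient $|w(x-z/T)-w(x)|/\rho(x)$ is at most $\omega_w(r^{-1/2})$ for $|z|\le\sqrt r$, and at most $2+|z|$ for all $z$. Integrate against $|\varphi(z)|+|\dot\varphi(z)|$ and use (16) at the origin. This gives the bound $C(\omega_w(r^{-1/2})+1/r)$, so (10) implies (17).

If $n(x)>j$, then $T|x|\le2^{j-n(x)+2}\le2$. Taylor's formula and (16) with $k=2$, for $\psi=\varphi$ and $\psi=\dot\varphi$, give the bound $CT|x|$. This again implies (17).

Next, observe that

$$F_T-F-R_T=(w_T'(0)\operatorname{sgn}x-F)\,\mathbf 1_{\{|x|<2^{-j}\}},$$

and that $w_T'(0)$ is bounded and purely imaginary. For a fixed bounded $f$, the variables $I(f\mathbf 1_{\{|x|<2^{-j}\}})$ are the tails of a series of independent variables that converges in probability. They therefore tend to zero almost surely. Taking $f=i\operatorname{sgn}$ and $f=F$ gives $I(F_T-F-R_T)\to0$ almost surely.

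*Step 2: a bound on the oscillation.* We show that in the representation (3),

$$\limsup_{T\to\infty}|I(R_T)|\le C\mu(\mathbb R)^{1/\alpha}\,W\quad\text{a.s.},\tag{18}$$

where

$$W=A+\sup_k\gamma_k|G_k|+\sup_{u\ge1}\frac1{\Lambda(u)}\sum_{k\le u}\gamma_k|G_k|.$$

The variable $W$ is finite by (5), and its law depends only on $\alpha$. Define

$$q_j=\mathbb E(1+|j-n(Z_1)|)^{-2},\qquad\kappa_j=\log(1/q_j),\qquad Q_j=\{x:1+|j-n(x)|\le q_j^{-1/4}\}.$$

Then $\sum_jq_j<\infty$ and $\kappa_j\to\infty$. Markov's inequality gives $\mathbb P(Z_1\in Q_j)\le q_j^{1/2}$. Outside $Q_j$, the norm in (17) is at most $C/\Lambda(\kappa_j)$. For large $j$ and $T\in[2^j,2^{j+1})$, split $\sum_k\gamma_k\operatorname{Re}(G_kR_T(Z_k))$ into four parts.

(a) The terms with $Z_k\notin Q_j$ and $k\le\kappa_j$ contribute at most $CW$.

(b) To the terms with $Z_k\notin Q_j$ and $k>\kappa_j$, apply Lemma 1 conditionally, with $\Theta=1$, $p=\kappa_j$ and

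$$\sigma^2=CA^2\kappa_j^{1-2/\alpha}\Lambda(\kappa_j)^{-2}\le CA^2/\kappa_j .$$

By Markov's inequality, for a suitable $C$ the supremum of this part exceeds $CA$ with conditional probability at most $e^{-\kappa_j}=q_j$. By the Borel–Cantelli lemma, this happens only for finitely many $j$.

(c) The first term with $Z_k\in Q_j$, if there is one, contributes at most $CW$.

(d) Let $\sigma_j^2$ be the sum of $\gamma_k^2$ over all other $k$ with $Z_k\in Q_j$. Since $(\gamma_k)$ decreases and the first such index has been removed,

$$\sigma_j^4\le2\sum_{k<k'}\gamma_k^2\gamma_{k'}^2\,\mathbf 1_{Q_j}(Z_k)\mathbf 1_{Q_j}(Z_{k'}).$$

Hence $\mathbb E[\sum_j\sigma_j^4\mid(\gamma_k)]\le(\sum_k\gamma_k^2)^2\sum_jq_j<\infty$. By Lemma 1 with $p=4$, the fourth powers of the suprema of this part are almost surely summable in $j$. So this part tends to zero, and (18) follows.

*Step 3.* For $b>0$ write $\Psi=\Psi\mathbf 1_{\{g\le b\}}+\Psi\mathbf 1_{\{g>b\}}$. The first summand satisfies (9), so its contribution converges almost surely. Steps 1 and 2, applied to the second summand, give for $\varepsilon>0$

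$$\mathbb P\Big(\limsup_T|I(F_T-F)|>\varepsilon\Big)\le\mathbb P\big(C\mu\{g>b\}^{1/\alpha}W>\varepsilon\big).$$

The right side tends to zero as $b\to\infty$. ∎

*Proof of Theorem 4.* We begin with (ii). Hölder's inequality gives $\int_{\Delta_k}|w|\le C2^{k(1+H)}b_k$. Together with $w\in L^2$, this implies $\int|w(y)|\,|y|^{-1}dy<\infty$. By (14) and dominated convergence, $w_T(0)\to0$.

For $x\in\Delta_j$, the integral in Lemma 3(i) is at most $C2^{jH}b_j'$, where

$$b_j'=\sum_kb_k\min\big(2^{-(j-k)H},\,2^{-(k-j)(1-H)}\big).$$

Since $0<H<1$, this is a convolution with a geometrically decaying sequence, so $\sum_j(b_j')^\alpha\le C\sum_jb_j^\alpha$. By Lemma 3(i), Hölder's inequality and (13),

$$\int V^\alpha d\mu=\sum_j\int_{\Delta_j}(\rho V)^\alpha|x|^{-\alpha H-1}dx\le C\sum_j(b_{j-1}+b_j+b_{j+1}+b_j')^\alpha<\infty .$$

Lemma 2(i) proves (ii).

The first assertion of (i) is the case $q=\alpha$ of (ii). The second was shown in the converse part of the proof of Theorem 2(i). ∎

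## Appendix D. Proof of Theorem 3

Throughout, $\alpha\ge1$. We use the following data, to be chosen separately for each part:

- positive integers $\kappa_l$ with $\kappa_{l+1}\ge2\kappa_l$, and $N_l=16^{\kappa_l}$;
- a partition of the levels $l\in\mathbb N$ into consecutive finite blocks $\mathcal B_n$, and $\bar N_n=\max_{l\in\mathcal B_n}N_l$;
- amplitudes $h_n\in(0,1]$.

**Lemma 4.** *Let $E_l$ be disjoint sets and $p_l=\mu(E_l)$. Let $\epsilon_{l,a}:E_l\to\{\pm1\}$, $1\le a\le N_l$, be such that the $2^{N_l}$ cells of $E_l$ determined by these signs have equal $\mu$-measure. Let $F_{n,j}\in L^\alpha(\mu)$, $1\le j\le\bar N_n$, satisfy*

$$\epsilon_{l,a}\operatorname{Re}F_{n,j}\ge h_n/2\ \text{ on }E_l,\qquad l\in\mathcal B_n,\quad a=\lceil jN_l/\bar N_n\rceil.\tag{19}$$

*If $D_n=h_n\sum_{l\in\mathcal B_n}p_l^{1/\alpha}\Lambda(\kappa_l)\to\infty$, then $\sup_{n,j}|I(F_{n,j})|=\infty$ almost surely.*

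*Proof.* Fix $n$ and ignore levels with $p_l=0$. Represent the integrals over the sets $E_l$, $l\in\mathcal B_n$, by independent series (3), with variables $\gamma_{l,k},G_{l,k},Z_{l,k}$. The integral over the remaining set is independent of them.

Call $(l,a)$ *good* if $\epsilon_{l,a}(Z_{l,k})=\operatorname{sgn}G^{(1)}_{l,k}$ for all $k\le\kappa_l$. These events are independent, and each has probability $2^{-\kappa_l}$.

The map $j\mapsto\lceil jN_l/\bar N_n\rceil$ divides $\{1,\dots,\bar N_n\}$ into $N_l$ segments. These partitions are nested, and each segment of one level contains at least $4^{\kappa_l}$ segments of the next level $l$. Going through the levels in increasing order, choose a good segment inside the one chosen before. At level $l$ this fails with conditional probability at most $(1-2^{-\kappa_l})^{4^{\kappa_l}}\le\exp(-2^{\kappa_l})$. So, with probability tending to one as $n\to\infty$, we obtain an index $j^*$ whose segments are good at all levels of $\mathcal B_n$.

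By (19), the terms of $I(F_{n,j^*})$ that contain some $G^{(1)}_{l,k}$ with $k\le\kappa_l$ add up to at least

$$\frac{c_\alpha h_n}2\sum_{l\in\mathcal B_n}p_l^{1/\alpha}\Lambda(\kappa_l)\,\xi_l,\qquad\xi_l=\frac1{\Lambda(\kappa_l)}\sum_{k\le\kappa_l}\gamma_{l,k}|G^{(1)}_{l,k}| .$$

By (5), $\mathbb P(\xi_l<c)\to0$ for some $c>0$. By Markov's inequality, with probability tending to one the levels with $\xi_l<c$ account for less than half of $D_n$. The displayed sum is then at least $c'D_n$.

Condition on all $\gamma_{l,k}$, all $Z_{l,k}$, and the $G^{(1)}_{l,k}$ with $k\le\kappa_l$. These determine $j^*$, and the rest of $I(F_{n,j^*})$ is conditionally symmetric. Hence

$$\liminf_n\mathbb P\Big(\max_jI(F_{n,j})\ge c'D_n\Big)\ge\frac12 .$$

A countable $S\alpha S$ family is bounded with probability zero or one [5], which proves the lemma. ∎

*Construction of $w$.* Let $\eta\le1/16$ be the reciprocal of an integer, and let $B$ be an even multiple of $1/\eta$. Both will depend only on $K$. Put

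$$\langle y\rangle=\operatorname{dist}(y,\tfrac12\mathbb Z),\qquad\chi(y)=\min\{1,(3-\langle y\rangle/\eta)_+\},\qquad\epsilon(y)=\operatorname{sgn}\cos2\pi y .$$

Both $\chi$ and $\epsilon\chi$ are $1/\eta$-Lipschitz. Let $J_l=1+B^{-l}[2,3]$ and $J_l^*=1+B^{-l}(1,4)$. The intervals $J_l^*$ are disjoint subsets of $(1,2)$.

Let $d_n$ be the smallest integer with $B^{d_n}\ge B^l/h_n$ for all $l\in\mathcal B_n$. For a fixed $l\in\mathcal B_n$ set

$$t_a=B^{d_n+(a-1)\bar N_n/N_l},\qquad1\le a\le N_l+1.$$

Let $\Phi_0$ be the trapezoidal function that equals one within distance $B^{-l}/2$ of $J_l$ and vanishes outside $J_l^*$. Define $\Phi_a(x)=\Phi_0(x)\prod_{b\le a}\chi(t_bx)$ for $a\le N_l$, and $\Phi_{N_l+1}=0$. Then set

$$u_l(x)=\sum_{a=1}^{N_l}\epsilon(t_ax)\big(\Phi_a(x)-\Phi_{a+1}(x)\big),\qquad w(x)=\sum_nh_n\sum_{l\in\mathcal B_n}u_l(|x|).$$

The $\Phi_a$ decrease in $a$, so $|u_l|\le1$ and $|w|\le\rho$. The Lipschitz constant of $u_l$ is at most $CN_lt_{N_l}$. If $h_n\to0$, then $w$ is continuous.

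Finally, let

$$E_l=\{x\in J_l:\langle t_ax\rangle\le\eta\text{ for all }a\le N_l\},\qquad\epsilon_{l,a}(x)=\epsilon(t_ax).$$

Up to null sets, the condition and the sign with index $a$ depend on a single base-$B$ digit of $x$. These digits are distinct and lie beyond position $l$. Therefore each of the $2^{N_l}$ cells of $E_l$ has Lebesgue measure $B^{-l}(2\eta)^{N_l}$.

**Lemma 5.** *If $\eta$ is small and $\eta B$ is large, then the functions $F_{n,j}=F_T$, $T=B^{d_n+j}$, satisfy (19).*

*Proof.* Let $l\in\mathcal B_n$, $x\in E_l$ and $a=\lceil jN_l/\bar N_n\rceil$. Then $Bt_a\le T\le t_{a+1}$.

If $|y-x|\le\eta/t_a$, then $\Phi_1(y)=\dots=\Phi_a(y)=1$ and $\epsilon(t_ay)=\epsilon(t_ax)$. Hence $|u_l(y)-\epsilon(t_ax)|\le2\Phi_{a+1}(y)$. It follows that

$$|w(y)-h_n\epsilon_{l,a}(x)|\le\begin{cases}2h_n\chi(t_{a+1}y),&|y-x|\le\eta/t_a,\\2h_n,&|y-x|<B^{-l},\\2,&\text{for all }y.\end{cases}$$

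Integrate this against $|\varphi_T(x-y)|$.

The function $\chi(t_{a+1}\cdot)$ has period at most $1/T$ and mean at most $12\eta$. Its integral over any interval of length $1/T$ is thus at most $24\eta/T$. So the first range contributes at most $48h_n\eta\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\varphi|$.

The rest of the second range contributes at most $2h_n\int_{|z|>\eta B}|\varphi|\le Ch_n/(\eta B)$. The remaining $y$ contribute at most $CB^l/T\le Ch_n/B$. By (16), $|w_T(0)|\le Ch_n/B$ as well. Since $\rho(x)=1$, we obtain

$$|F_T(x)-h_n\epsilon_{l,a}(x)|\le Ch_n\big(\eta+(\eta B)^{-1}\big),$$

where $C$ depends only on $K$. Choose first $\eta$ and then $B$ so that the right side is at most $h_n/2$. ∎

By Lemmas 4 and 5 and the reduction following (12), statement (11) holds whenever $\mu$ gives equal mass to the cells of each $E_l$ and $D_n\to\infty$.

*Proof of Theorem 3(i).* Take $\mathcal B_l=\{l\}$. By the hypothesis we can choose $\delta_l\downarrow0$, with $\delta_1$ as small as we wish, such that

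$$h_l=\omega(\delta_l)\le1\quad\text{and}\quad\kappa_l=\lfloor\tfrac14\log\log(1/\delta_l)\rfloor\ge1$$

satisfy $\kappa_{l+1}\ge2\kappa_l$ and $h_l\Lambda(\kappa_l)\ge4^l$. Then $1/h_l\le\kappa_l$ and $l\le\kappa_l$, so $d_l\le N_l$. Also $N_l\le(\log(1/\delta_l))^{\log2}$, and $\log 2<1$. For small $\delta_1$, the Lipschitz constant of $u_l$ is therefore at most $CN_lB^{2N_l}\le1/\delta_l$.

By concavity, the ordinary modulus of continuity of $h_lu_l$ is at most $\omega(\delta_l)\min(2,\delta/\delta_l)\le2\omega(\delta)$. The supports are disjoint, so that of $w$ is at most $4\omega$. Since $w$ vanishes on $[-1,1]$, we get $\omega_w\le8\omega$.

Let $g$ be even, constant on each $E_l$ with $p_l=2^{-l}$, and zero outside the sets $\pm E_l$. Then $D_l\ge2^l$. The pair $w/8$ and $\Psi=g^{1/\alpha}/\rho$ has the required properties. ∎

*Proof of Theorem 3(ii).* Let $\kappa_l=\lceil\Lambda^{-1}(4^l)\rceil$. Since $\Lambda(u)/u$ is non-increasing, we have $\kappa_{l+1}\ge2\kappa_l$ and $4^l\le\Lambda(\kappa_l)\le2\cdot4^l$. Consider the level sets

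$$L_l=\{\exp(e^{4\kappa_l})<g_0\le\exp(e^{4\kappa_{l+1}})\}.$$

They satisfy $|L_l|\le\|g_0\|_1\exp(-e^{4\kappa_l})$. On the other hand, $|E_l|=B^{-l}(4\eta)^{N_l}\ge\exp(-C16^{\kappa_l})$, whatever the blocks and amplitudes are. Since $e^4>16$, there is $l_0$ with $|L_l|\le|E_l|$ for all $l\ge l_0$.

Put $p_l=\frac12\int_{L_l}g_0$ for $l\ge l_0$, and $p_l=0$ otherwise. As $1/\alpha\le1$,

$$\infty=\int_{4\kappa_{l_0}}^\infty\tau_{g_0}^{1/\alpha}\,d\Lambda\le\sum_{l\ge l_0}\Lambda(4\kappa_{l+1})\sum_{k\ge l}(2p_k)^{1/\alpha}\le C\sum_kp_k^{1/\alpha}\Lambda(\kappa_k).$$

Choose the blocks so that the last series has sum at least $n^2$ over $\mathcal B_n$, and take $h_n=1/n$. This fixes the sets $E_l$ and a continuous $w$.

Now define an even function $g$. For $l\ge l_0$, place on each of the $2^{N_l+1}$ cells of $E_l\cup(-E_l)$ a function whose distribution function is $2^{-N_l-1}$ times that of $g_0\mathbf 1_{L_l}$. There is room for this because $|L_l|\le|E_l|$. Place an even rearrangement of the remaining part of $g_0$ on $\{|x|>2\}$, and set $g=0$ elsewhere.

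Then $g$ has the same distribution function as $g_0$, the cells of $E_l$ have equal mass, and $\mu(E_l)=p_l$. Since $D_n\ge n$, statement (11) holds for $\Psi=g^{1/\alpha}/\rho$. ∎

*Proof of Theorem 3(iii).* We extract independent sign patterns, in the manner of Rosenthal [17]. Let $w$ be even and vanish outside $\{1\le|x|\le2\}$. On $[1,2]$ let it take only the values $\pm1$, each on a set of positive measure in every subinterval.

Suppose that measures $\nu_n$ as in the statement exist. By Appendix A, $\int X\,d\nu_n=I(f_n)$, where $f_n(x)=\int(e^{itx}-1)\nu_n(dt)/\rho(x)$ is bounded, and continuous on $[1,2]$. The choice $\Psi=\mathbf 1_{\{1\le|x|\le2\}}$ shows that $f_n\to w$ in measure on $[1,2]$. Hence, given finitely many subintervals of $[1,2]$, for all large $n$ each of them contains an interval on which $\operatorname{Re}f_n\ge\frac12$ and an interval on which $\operatorname{Re}f_n\le-\frac12$.

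Take $\kappa_l$ as in (ii), $\mathcal B_l=\{l\}$ and $h_l=1$. Start from $J_l$ and apply this observation $N_l$ times. We obtain $N_l$ members $F_{l,1},\dots,F_{l,N_l}$ of $(f_n)$ and $2^{N_l}$ disjoint subintervals of $J_l$, one for each sign pattern, such that (19) holds on their union $E_l$.

Let $g$ be even, give mass $2^{-l-N_l}$ to each of these intervals, and vanish outside the sets $\pm E_l$. Then $D_l\ge2^l$. By Lemma 4, $\sup_n|\int X\,d\nu_n|=\infty$ almost surely for $\Psi=g^{1/\alpha}/\rho$, which is a contradiction. ∎
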